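# The critical number of paths in the stochastic mesh method for American options

Claude

*Autonomous unpublished manuscript*

The stochastic mesh method prices an American option by joining $b$ simulated paths with average density weights. We determine how large $b$ must be in the Black–Scholes model with $n$ assets and $T$ equally spaced exercise dates. For the basic mesh estimator, without control variates, the critical size is $T^{(n+1)/2}$: its exponent is sharp for the worst-case error over bounded payoffs whenever $n$ or $T$ grows. For fixed $n$, any larger power of $T$ gives convergence, while any smaller positive power makes the estimate of an ordinary in-the-money call or put diverge to infinity. For fixed $T$, growing $n$ and bounded payoffs, we identify the limit at all but finitely many exponential rates of $b$. Below the threshold it is the price for a holder who learns the future at an explicit date. No nonnegative, payoff-independent weights on independent paths lower this exponential threshold. The proofs rest on an inequality and an approximation formula that hold for every Markov chain with transition densities.

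## 1 Introduction

Simulation is attractive for pricing derivative securities because the number of paths needed for a European option depends only on the variance of its payoff. Early exercise complicates matters. The paths must then supply a conditional expectation at every date and in every state visited, and it is no longer clear how many are enough.

The stochastic mesh of Broadie and Glasserman (2004) estimates these expectations by letting each path borrow the successors of all the others. Their *average density* weights remove any build-up of variance in the European case. In the American case their experiments show errors that grow with the number of exercise dates and with the number of assets. The scope of the method depends on how fast the mesh must grow to compensate.

Earlier work gives sufficient conditions. Avramidis and Matzinger (2004) and Agarwal and Juneja (2013) study convergence rates for a fixed problem, and Kusuoka and Morimoto (2014) prove convergence for diffusions along suitably refined partitions. The closest result is due to Belomestny, Kaledin, and Schoenmakers (2020), who bound the error of a truncated mesh through a second moment of the likelihood ratio. For bounded payoffs, a fixed number $n$ of Gaussian factors and $T$ dates, their bound calls for $T^{n/2+2}$ paths, up to logarithms. Rust (1997) and Belomestny, Schoenmakers, and Zorina (2024) analyze related methods for control problems, and Bray (2022) shows that Rust's dimension-free guarantee covers only a narrow class of models. Glasserman and Yu (2004) find critical numbers of paths for regression methods as the number of basis functions grows.

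In this paper we show that the critical number of paths for the mesh in the Black–Scholes model is $T^{(n+1)/2}$, and we describe how the method fails below it. The factor $T^{n/2}$ is the exponential of the mutual information between the last two states. The remaining factor $\sqrt T$ comes from early exercise. On rare occasions the weights leaving a node have a very small sum. Exercising at such a node collects a full payoff and gives up almost nothing, and these gains accumulate without bound. The main tool is an inequality showing that, in every model and over any number of steps, the weight sums are dominated in Laplace transform by independent exponential variables.

Some of the ideas have precedents. Information thresholds for sample sizes, and the truncation of likelihood ratios used to find them, appear in Han and Verdú (1993) and Chatterjee and Diaconis (2018). Bengtsson, Bickel, and Li (2008) describe the collapse of importance weights in high dimensions. The form of our inequality was suggested by the exponential equilibrium of the energy exchange model of Kipnis, Marchioro, and Presutti (1982). Our upper bounds use supersolutions, in the spirit of Rogers (2002) and Haugh and Kogan (2004), and a telescoping sum of conditional variances like that in Jin *et al* (2024).

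The next section defines the mesh and states the inequality. Section 3 treats many exercise dates and Section 4 many assets. Section 5 combines the two. Proofs are in the Appendix.

## 2 The mesh and its weights

Let $S_0,\dots,S_T$ be a Markov chain on $R^n$ with $S_0$ fixed, transition densities $f(t,x,\cdot)$ and marginal densities $\mu_t$. Given integrable discounted payoffs $h_t(x)\ge0$, the option values are $Q_T=h_T$ and

$$Q_t=\max(h_t,C_t),\qquad C_t(x)=E[Q_{t+1}(S_{t+1})\mid S_t=x].$$

The price is $Q=Q_0(S_0)$.

Simulate $b$ independent paths $X_t(i)$, $i=1,\dots,b$, and let $\mathcal F_t$ be their history through date $t$. The average density weights form the matrix

$$W_t(i,j)=\frac{f(t,X_t(i),X_{t+1}(j))}{F_t(X_{t+1}(j))},\qquad F_t(y)=\sum_{k=1}^b f(t,X_t(k),y).$$

We identify a function of the state with the column vector of its values at the nodes of the relevant date. The mesh recursion is

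$$\hat Q_T=h_T,\qquad \hat Q_t=\max(h_t,W_t\hat Q_{t+1}). \tag{1}$$

All entries of $\hat Q_0$ are equal, and their common value is the *mesh estimator* $\hat Q$. This is the stratified construction in Section 3 of Broadie and Glasserman (2004).

Two identities are used throughout. Write $\overline v$ for the average of the entries of $v$. Each column of $W_t$ sums to one, so

$$\overline{W_tv}=\overline v. \tag{2}$$

The conditional densities of the nodes $X_{t+1}(j)$ add up to $F_t$, so for any function $\varphi\ge0$,

$$E[(W_t\varphi)(i)\mid\mathcal F_t]=\int f(t,X_t(i),y)\varphi(y)\,dy. \tag{3}$$

Set $W_{t,s}=W_t\cdots W_{s-1}$, with $W_{t,t}$ the identity. The vector of row sums $U_{t,s}=W_{t,s}1$ gives the value that the mesh assigns, at each node of date $t$, to a sure payment of one at date $s$. Its entries have mean one but are random.

**THEOREM 1 (Exponential domination)** *For every chain, every $b$, every $t\le s$, and every $\mathcal F_t$-measurable row vector $m$ with entries greater than $-1$,*

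$$E[\exp(-mU_{t,s})\mid\mathcal F_t]\le\prod_{i=1}^b\frac1{1+m(i)}. \tag{4}$$

*In particular, $P(U_{t,s}(i)\le\eta\mid\mathcal F_t)\le e\eta$ for all $\eta>0$. Moreover, if $0\le h\le1$, then $E[\hat Q]\le2\sqrt{T+1}$.*

The right side of (4) is the Laplace transform of $b$ independent standard exponential variables. The last assertion may look weak, since the true price is at most one. We will see that its exponent cannot be improved, even for a put on one asset.

## 3 Many exercise dates

Consider $n$ geometric Brownian motions with a nonsingular covariance matrix, observed at $T$ equally spaced dates up to a fixed maturity. The weights do not change under smooth invertible changes of the state variables. We may therefore take $S_t$ to be a random walk with $S_0=0$ and standard normal increments in $R^n$. The log prices are affine functions of $t/T$ and $S_t/\sqrt T$. We call this the *Black–Scholes model*.

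We use three conditions on the payoff, with constants $c,K>0$ that do not depend on $T$.

**ASSUMPTION 1** $0\le h_t(x)\le K\exp(K|x|/\sqrt T)$ for all $t$ and $x$.

**ASSUMPTION 2** There is a fixed nonempty open cone $\Gamma$ such that $h_t(x)\ge c$ whenever $x\in\Gamma$ and $|x|\ge K\sqrt T$.

**ASSUMPTION 3** $h_t(x)\ge c$ whenever $t\le cT$ and $|x|\le c\sqrt T$.

*Examples:* Assumptions 1 and 2 hold, at any positive strike, for calls and puts on a positively weighted basket, a geometric average, or the maximum of the assets. Assumption 3 holds if the option starts in the money. Under Assumption 1, Doob's inequality shows that $Q$ stays bounded as $T$ grows.

**THEOREM 2 (Convergence and explosion)** *In the Black–Scholes model, fix $n$, let $T\to\infty$, and suppose Assumption 1 holds.*

*(i) If $b\ge T^\beta$ with $\beta>(n+1)/2$, then $E|\hat Q-Q|=O(T^{-a})$ for some $a>0$, uniformly over the payoffs.*

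*(ii) If $b=T^{\beta+o(1)}$ with $n/2\le\beta<(n+1)/2$, and Assumption 2 holds, then*

$$\frac{\log\hat Q}{\log T}\to\frac{n+1}2-\beta\quad\text{in probability.}$$

*(iii) If $b=T^{\beta+o(1)}$ with $0<\beta<n/2$, and Assumption 3 holds, then $P(\hat Q\ge T^{\beta/n-a})\to1$ for every $a>0$.*

For an in-the-money put on one asset, the mesh thus needs about as many paths as dates. With $b=\sqrt T$ the estimate grows like $T^{1/2+o(1)}$, although the payoff never exceeds the strike. Table 1 of Broadie and Glasserman (2004) is suggestive in this respect. With one asset and $b=20$, the variance of the American estimator is flat at first and climbs once the number of dates is comparable to $b$.

The exponent has a simple explanation. When $b>T^{n/2}$, a fraction of about $T^{n/2}/b$ of the nodes lies in the part of the tail where neighboring nodes are about one step apart. There a row sum falls below $\eta$ with probability roughly $\eta$. Suppose the mesh exercises at all such nodes. Each exercise forgoes a weight of at most $\eta$, which by Theorem 1 would have collected an amount of order at most $T\eta^2$ later. Exercise is therefore nearly free up to $\eta\approx T^{-1/2}$, and the total collected is about $\sqrt T\cdot T^{n/2}/b$.

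## 4 Many assets

### 4.1 What a mesh of a given size computes

We return to a general chain and set

$$R_t=\frac{f(t,S_t,S_{t+1})}{\mu_{t+1}(S_{t+1})},\qquad \Delta=\max_{0\le t<T}E\big[\min(R_t/b,\ b/R_t)\big].$$

The mean of $\log R_t$ is the mutual information between $S_t$ and $S_{t+1}$. The quantity $\Delta$ is small whenever each $R_t$ is unlikely to be of the same order as $b$, whether it is much larger or much smaller.

Define random variables $G_T=h_T(S_T)$ and

$$G_t=\max\Big(h_t(S_t),\ 1\{R_t>b\}G_{t+1}+E\big[1\{R_t\le b\}G_{t+1}\mid S_t\big]\Big). \tag{5}$$

In this recursion a transition with $R_t>b$ is foreseen, and the others are averaged. Since $R_0=1$, the value $G_0$ is a constant. For $1\le k\le T$, let

$$Q^{(k)}=\max_{\tau\le k}E\Big[h_\tau(S_\tau)1\{\tau<k\}+\max_{t\ge k}h_t(S_t)\,1\{\tau=k\}\Big],$$

where $\tau$ ranges over stopping times. This is the price for a holder who learns the whole path at date $k$. Note that $Q^{(T)}=Q$.

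**THEOREM 3 (Mesh approximation formula)** *For every chain, every $b$, and all payoffs with $0\le h\le1$,*

$$E|\hat Q-G_0|\le24\,T^3\Delta^{1/3}. \tag{6}$$

*Moreover, for $1\le k\le T$,*

$$|G_0-Q^{(k)}|\le2\sum_{t<k}P(R_t>b)+2\sum_{k\le t<T}P(R_t\le b). \tag{7}$$

Taking $k=T$ and $b\to\infty$ shows that the mesh is consistent for bounded payoffs, with no moment condition on the weights.

In the Black–Scholes model,

$$\log R_t=\frac n2\log(t+1)+\frac{|S_{t+1}|^2}{2(t+1)}-\frac{|S_{t+1}-S_t|^2}2. \tag{8}$$

The last two terms together form a sum of $n$ independent, identically distributed variables with mean zero. The law of large numbers and Theorem 3 give the following.

**COROLLARY (Foresight)** *In the Black–Scholes model, fix $T$ and let $n\to\infty$ with $b^{2/n}\to\rho\in(1,\infty)$, where $\rho\notin\{2,\dots,T\}$. Put $k=\min(\lfloor\rho\rfloor,T)$. Then $E|\hat Q-Q^{(k)}|\to0$, uniformly over $0\le h\le1$.*

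Since $E[R_{T-1}]=T^n$, a bound based on the untruncated second moment of the weights asks for the square of the number of paths needed.

### 4.2 Other weights

It is natural to ask whether better weights would help. Nonnegative weights cannot improve the exponential rate.

**THEOREM 4 (Nonnegative weights)** *In the Black–Scholes model, fix $T\ge2$ and let $n\to\infty$ with $\limsup b^{2/n}<T$. Replace the $W_t$ in (1) by any nonnegative matrices, and put $\hat Q=\hat Q_0(1)$. The matrices may depend on all $b$ independent paths and on further randomness, but not on the payoff. Then*

$$\liminf_{n\to\infty}\ \sup_{0\le h\le1}E|\hat Q-Q|>0.$$

This covers normalized, doubly stochastic, nearest neighbor and maximum entropy weights, provided they are chosen without reference to the payoff.

## 5 The critical mesh size

Let $\mathcal E(n,T,b)=\sup_{0\le h\le1}E|\hat Q-Q|$ be the worst-case error of the average density mesh in the Black–Scholes model. The two limits fit together with no restriction on the relative sizes of $n$ and $T$.

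**THEOREM 5 (Critical number of paths)** *Fix $0<c<1$, and take any sequence of triples $(n,T,b)$ with $T\ge2$ and $n+T\to\infty$.*

*(i) If $b\ge T^{(1+c)(n+1)/2}$, then $\mathcal E(n,T,b)\to0$.*

*(ii) If $b\le T^{(1-c)(n+1)/2}$, then $\liminf\mathcal E(n,T,b)\ge1/4$.*

When $n\to\infty$, this statement does not distinguish $n+1$ from $n$. For fixed $n$ it does. At the critical size, the $b^2T$ operations of the dense recursion then amount to $T^{n+2}$, compared with $T^{n+1}$ for a binomial lattice with one step per date.

## 6 Conclusions

Average density weights keep the mean of the mesh estimator for a bounded payoff at most of order $\sqrt T$ in every model. In the Black–Scholes model, accuracy for all bounded payoffs requires $T^{(n+1)/2}$ paths, up to a factor $1+o(1)$ in the exponent. The two parts of this threshold correspond to two failures: foresight of transitions that carry too much information, and repeated exercise at nodes with small row sums.

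Our results concern the basic mesh estimator. They do not cover the path estimator or the inner control variates of Broadie and Glasserman (2004). Theorem 4 shows that to improve the exponential dependence on dimension, a mesh must use negative weights, weights adapted to the payoff, or nodes that do not come from independent paths of the underlying process.

## Appendix

**LEMMA 1** *(i) $E[\hat Q]\ge Q$.*

*(ii) If random vectors $\Psi_t$ satisfy $\Psi_t\ge W_t\Psi_{t+1}$ for $t<T$, then $\hat Q\le\overline{\Psi_0}+\sum_{t=0}^T\overline{(h_t-\Psi_t)^+}$.*

*(iii) Replacing $h$ by $h'$ changes $\hat Q$ by at most $\sum_t\overline{|h_t-h_t'|}$.*

*(iv) Let $A$ be any set of nodes $(t,i)$ at which the payoff is at least $c$, and let $A_s$ be its part at date $s$. Then*

$$\hat Q\ge\frac cb\,(|A|-J),\qquad J=\sum_{(t,i)\in A}\ \sum_{s>t}(W_{t,s}1_{A_s})(i).$$

*Proof of Lemma 1:* (i) Let $\tau$ be the first date at which $h_t=Q_t$. Start from the row vector $m_0=(1/b,\dots,1/b)$. Obtain $m_{t+1}$ by setting to zero the entries of $m_t$ where $h_t=Q_t$ and multiplying by $W_t$. By (1), $\hat Q\ge\sum_tm_t(h_t1\{h_t=Q_t\})$. By (3) and induction, $E[m_t\varphi]=E[\varphi(S_t);\tau\ge t]$. The lower bound therefore has mean $Q$.

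(ii) We have $(\hat Q_t-\Psi_t)^+\le(h_t-\Psi_t)^++W_t(\hat Q_{t+1}-\Psi_{t+1})^+$. Average, use (2), and iterate. Part (iii) follows in the same way.

(iv) Put $v_T=1_{A_T}$ and $v_t=1_{A_t}+(1-1_{A_t})W_tv_{t+1}$, where the product of vectors is entrywise. Induction gives $\hat Q_t\ge cv_t$ and $0\le v_t\le\sum_{s\ge t}W_{t,s}1_{A_s}$. Hence

$$v_t\ge1_{A_t}+W_tv_{t+1}-1_{A_t}\sum_{s>t}W_{t,s}1_{A_s}.$$

Average and sum over $t$. □

*Proof of Theorem 1:* Condition on $\mathcal F_t$ and write $f_j=f(t,X_t(j),\cdot)$. For a positive row vector $a$, set $F^a=\sum_ja(j)f_j$. The variables $(aW_t)(j)=(F^a/F_t)(X_{t+1}(j))$ are independent, and

$$\sum_jE\left[\frac{a(j)}{(aW_t)(j)}\right]=\int\sum_ja(j)f_j\,\frac{F_t}{F^a}\,dy=\int F_t\,dy=b.$$

By the inequality of arithmetic and geometric means, the product of these $b$ expectations is at most one. Thus

$$E\Big[\prod_j\frac1{(aW_t)(j)}\,\Big|\,\mathcal F_t\Big]\le\prod_j\frac1{a(j)}.$$

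Iterate this from $t$ to $s$, starting with $a=1+m$. The columns sum to one, so $aW_{t,s}=1+mW_{t,s}$. Since $e^{-x}\le1/(1+x)$ for $x>-1$, we obtain (4). Taking $m(i)=1/\eta$ and the other entries zero gives the probability bound, by Markov's inequality.

For the last assertion, apply Lemma 1(ii) with $\Psi_t=MU_{t,T}$ and $M=\sqrt{T+1}$. We have $\overline{\Psi_0}=M$, and $E(1-MU_{t,T}(i))^+\le Ee^{-MU_{t,T}(i)}\le1/M$. □

The upper bounds in Theorem 2 need two more lemmas. Put $d_t=Q_t-C_t\ge0$ for $t<T$, $d_T=Q_T$, and

$$Z_t=\sum_{s\ge t}W_{t,s}d_s.$$

Then $Z_t\ge W_tZ_{t+1}\ge0$, and $E[Z_t\mid\mathcal F_t]=Q_t$ by (3). If $h\equiv1$, then $Z_t=U_{t,T}$.

**LEMMA 2** *Let $0\le h\le1$, $\kappa>0$ and $0<\lambda\le1/(6\kappa)$. For a node $x=X_t(i)$ with $t<T$, set $\phi(y)=f(t,x,y)/F_t(y)$ and $\ell=\int1\{\phi(y)>\kappa\}f(t,x,y)\,dy$. Then*

$$E\big[e^{-\lambda(Z_t(i)-Q_t(x))}\mid\mathcal F_t\big]\le e^{\lambda\ell+5\lambda^2\kappa}.$$

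*Proof of Lemma 2:* Let $m_{t+1}$ be row $i$ of $W_t$ with the entries exceeding $\kappa$ set to zero, and let $m_{s+1}=m_sW_s$ for $s>t$. All entries stay in $[0,\kappa]$, and

$$Z_t(i)\ge d_t(x)+\sum_{s>t}m_sd_s.$$

On $[0,\kappa]\times[0,1]$ define

$$\Phi(u,q)=-\lambda uq+2\lambda^2\big(u^2+\kappa u(2q-q^2)\big).$$

Then $|\partial_u\Phi|\le\lambda$, $|\partial_q\Phi|\le\lambda u$, and $|\Phi|\le\lambda u\le1/6$. Put $\zeta_s(j)=\Phi(m_s(j),Q_s(X_s(j)))$. Given $\mathcal F_s$, the variables $\zeta_{s+1}(j)$ are independent, and each satisfies $\log Ee^\zeta\le E\zeta+\operatorname{var}\zeta$.

Fix $s>t$ and condition on $\mathcal F_s$. Let $\sigma^2(x')=\operatorname{var}[Q_{s+1}(S_{s+1})\mid S_s=x']$, and let $\psi=\sum_jm_s(j)f(s,X_s(j),\cdot)/F_s$. Both $\sum_jE[m_{s+1}(j)^2]$ and $\sum_jm_s(j)E[m_{s+1}(j)]$ equal $\int\psi^2F_s\,dy$. Hence

$$E|m_{s+1}-m_s|^2=|m_s|^2-E|m_{s+1}|^2.$$

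Comparing $\zeta_{s+1}(j)$ with the constant $\Phi(m_s(j),C_s(X_s(j)))$ now gives

$$\sum_j\operatorname{var}\zeta_{s+1}(j)\le2\lambda^2\big(|m_s|^2-E|m_{s+1}|^2\big)+2\lambda^2\kappa\,m_s\sigma^2.$$

By (3),

$$\sum_jE\zeta_{s+1}(j)=-\lambda m_sC_s+2\lambda^2E|m_{s+1}|^2+2\lambda^2\kappa\,m_s(2C_s-C_s^2-\sigma^2).$$

Because $C_s=Q_s-d_s\le Q_s\le1$, the two right sides add up to at most $\lambda m_sd_s+\sum_j\zeta_s(j)$. It follows that

$$\exp\Big(-\lambda\sum_{t<r<s}m_rd_r+\sum_j\zeta_s(j)\Big),\qquad s=t+1,\dots,T,$$

is a supermartingale. Its last value is at least $\exp(-\lambda\sum_{s>t}m_sd_s)$.

For its first value, condition on $\mathcal F_t$. We have $E[m_{t+1}1]\le1$ and $E[m_{t+1}Q_{t+1}]\ge C_t(x)-\ell$. Therefore

$$\sum_j\big(E\zeta_{t+1}(j)+E\zeta_{t+1}(j)^2\big)\le-\lambda(C_t(x)-\ell)+5\lambda^2\kappa.$$

Since $Q_t=d_t+C_t$, the lemma follows. □

**LEMMA 3** *In the Black–Scholes model, fix $n$ and $0<4\delta<\gamma$. If $b\ge T^{n/2+\gamma-o(1)}$, then for large $T$, uniformly over $0\le h\le1$,*

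$$E|\hat Q-Q|\le7T^{-\delta/3}+T^{1/2-\gamma+4\delta+o(1)}.$$

*Proof of Lemma 3:* We repeatedly use the fact that a standard normal vector $\xi$ satisfies $P(|\xi|^2>2u\log T)=T^{-u+o(1)}$ for fixed $u>0$. Set $\kappa=T^{-\delta}$ and $\theta=T^{-\delta/3}$. Call a node $x$ of date $t$ *central* if $|x|^2\le2t(\gamma-3\delta)\log T$. The initial nodes are central.

*Central nodes.* Condition on a central $x=X_t(i)$ with $t<T$, and let $|y-x|^2\le2\delta\log T$. By the Cauchy–Schwarz inequality, $|y|^2\le2(t+1)(\gamma-2\delta)\log T$. The variables $(2\pi)^{n/2}f(t,X_t(k),y)$, $k\ne i$, are independent and lie in $[0,1]$. Their sum has mean

$$(b-1)(2\pi)^{n/2}\mu_{t+1}(y)\ge T^{2\delta-o(1)}\ge2/\kappa.$$

Chernoff's bound gives $P(\phi(y)>\kappa)\le e^{-1/(4\kappa)}$.

The remaining values of $y$ contribute at most $T^{-\delta+o(1)}\le\theta/4$ to $\ell$. Thus $P(\ell>\theta/2)\le4\theta^{-1}e^{-1/(4\kappa)}$. Lemma 2 with $\lambda=\theta/(20\kappa)$ yields

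$$P\big(Z_t(i)<Q_t(x)-\theta\big)\le4\theta^{-1}e^{-1/(4\kappa)}+e^{-\theta^2/(80\kappa)}. \tag{9}$$

This decays faster than every power of $T$. Taking $h\equiv1$ gives the same bound for $P(U_{t,T}(i)<1-\theta)$.

*Other nodes.* Choose $a>0$ so small that

$$\sqrt{\gamma-3\delta}-\sqrt{2a}\ge\sqrt{(1+a)(\gamma-4\delta)}.$$

Let $D$ consist of the $O(\log T)$ dates $\min(T,\lfloor(1+a)^k\rfloor)$, $k\ge0$. Define

$$B_s=\{y:|y|^2>2s(\gamma-4\delta)\log T\},\qquad Y_t=\sum_{s\in D,\ s\ge t}W_{t,s}1_{B_s}.$$

For each $t\ge1$ there is an $s\in D$ with $t\le s\le(1+a)t$. If $x=X_t(i)$ is not central, a path from $x$ must move a distance of at least $\sqrt{4at\log T}$ to miss $B_s$. For large $T$ this has probability at most $1/T$. Now

$$(1-\sqrt T\,Y_t(i))^+\le e^{-\sqrt T\,U_{t,s}(i)}+\sqrt T\,(W_{t,s}1_{B_s^c})(i).$$

By Theorem 1 and (3), the conditional mean of the right side is at most $2/\sqrt T$.

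*Conclusion.* Apply Lemma 1(ii) to $\Psi_t=Z_t+2\theta U_{t,T}+\sqrt T\,Y_t$. The penalty $(h_t-\Psi_t)^+$ never exceeds one, and it vanishes at date $T$. At a central node it vanishes outside the two events bounded by (9), so these nodes contribute $o(\theta)$ in total. The other nodes contribute at most

$$T\cdot T^{-\gamma+3\delta+o(1)}\cdot2/\sqrt T.$$

Also $\overline{U_{0,T}}=1$ and $E\overline{Y_0}\le T^{-\gamma+4\delta+o(1)}$. Finally, $Z_0(i)\ge0$ has mean $Q$, so (9) gives

$$E(Z_0(i)-Q)^+=E(Q-Z_0(i))^+\le\theta+o(\theta).$$

Altogether, $E(\hat Q-Q)^+\le3\theta+o(\theta)+T^{1/2-\gamma+4\delta+o(1)}$. By Lemma 1(i), $E|\hat Q-Q|\le2E(\hat Q-Q)^+$. □

*Proof of Theorem 2:* *Upper bounds.* Truncate the payoffs at $H=K\exp(K\sqrt{8\log T})=T^{o(1)}$. Assumption 1 and the Cauchy–Schwarz inequality give

$$\sum_tE(h_t(S_t)-H)^+\le T^{-1+o(1)}.$$

This bounds the change in $Q$ and, by Lemma 1(iii), the expected change in $\hat Q$. Divide the truncated payoffs by $H$.

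For $\beta>n/2$, apply Lemma 3 with $\gamma=\beta-n/2$ and $\delta$ small. This proves (i), and in case (ii) it gives $E\hat Q\le T^{(n+1)/2-\beta+o(1)}$. For $\beta=n/2$ the same bound follows from Theorem 1. Markov's inequality gives the upper bound in (ii).

*Choice of region.* For the lower bounds, fix a small $\delta>0$. We use the dates $N/2\le t<N$ and regions $\Omega_t$ defined as follows.

- In case (ii), $N=T$ and $\Omega_t=\{x\in\Gamma:T^{-\delta}\le b\mu_t(x)\le2T^{-\delta}\}$. On this set $|x|^2=2t(\beta-n/2+\delta+o(1))\log T$, and $|x|^2$ ranges over an interval of length $2t\log2$.
- In case (iii), $N=\lfloor T^{2(\beta+\delta)/n}\rfloor=o(T)$ and $\Omega_t=\{x:|x|^2\le N\}$.

Let $\Omega_t^+$ be the set of points within distance $\log T$ of $\Omega_t$. In both cases, for large $T$ and uniformly in $t$, we have $h_t\ge c$ on $\Omega_t$ and $b\mu_t=T^{-\delta+o(1)}$ on $\Omega_t^+$. Both sets have volume $N^{n/2}T^{o(1)}$.

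*Small row sums.* Set $\eta=N^{-1/2}/\log T$ and $r=1+\sqrt{4+2\log(3/\eta)}$, so that $r=O(\sqrt{\log T})$. Let $B(x)$ be the unit ball centered at $x+(r,0,\dots,0)$. Call $(i,k)$ an *isolated pair* at date $t$ if

- $X_t(i)\in\Omega_t$ and $X_t(k)\in B(X_t(i))$, and
- no third node lies within distance $\log T$ of $X_t(i)$.

For large $T$ we have $2<2r+2<\log T$, and distinct isolated pairs at one date share no index.

Call the node $(t,i)$ *marked* if it is the first member of an isolated pair $(i,k)$ and both $X_{t+1}(i)$ and $X_{t+1}(k)$ fall in $B(X_t(i))$. Given $\mathcal F_t$, isolated pairs produce marks independently. Each does so with probability between constant multiples of $e^{-(r+1)^2/2}$ and $e^{-(r-1)^2/2}$, which is $\eta T^{o(1)}$.

At a marked node, $W_t(i,i)$ and $W_t(i,k)$ are each at most $e^{2-(r-1)^2/2}=\eta/3$. If $|X_t(i)-X_t(j)|>\log T$, then, with $f_j=f(t,X_t(j),\cdot)$,

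$$E[W_t(i,j)\mid\mathcal F_t]\le\int\min(f_i,f_j)\,dy\le\int\sqrt{f_if_j}\,dy\le e^{-(\log T)^2/8}.$$

There are only polynomially many such weights, so their total is below $\eta/3$ with probability tending to one. Let $A$ be the set of marked nodes with $U_{t,t+1}(i)\le\eta$, and let $M$ be the number of all marked nodes. We have shown that $P(|A|=M)\to1$.

*Counting the marks.* Let $\Lambda_t$ be the conditional mean of the number of marks at date $t$, given $\mathcal F_t$. The chance that a third node spoils a given pair is at most $T^{-\delta+o(1)}$. Hence

$$E\Lambda_t=\eta N^{n/2}T^{-2\delta+o(1)},\qquad EM=N^{(n+1)/2}T^{-2\delta+o(1)}.$$

A set of diameter $\log T$ contains at most two first members of isolated pairs. Moving one node therefore affects a number of pairs bounded in terms of $n$. It changes $\Lambda_t$ by at most $\eta T^{o(1)}$, and only if the old or new position lies in $\Omega_t^+$.

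The Efron–Stein inequality bounds a variance by half the sum of the mean squared changes caused by resampling one independent argument at a time. It gives

$$\operatorname{var}\Lambda_t\le\eta^2N^{n/2}T^{-\delta+o(1)}.$$

For small $\delta$ this is $o((E\Lambda_t)^2)$, uniformly in $t$. Moreover, $M-\sum_t\Lambda_t$ is a sum of martingale differences with variance at most $EM$, and $EM\to\infty$. It follows that $M/EM\to1$ in probability.

*The overlap.* The set $A_t$ is $\mathcal F_{t+1}$-measurable, and Theorem 1 gives $E[1_{A_s}\mid\mathcal F_s]\le e\eta$ entrywise. For $s>t$, using (3) in the middle step,

$$
\begin{aligned}
E\big[1_{A_t}(i)(W_{t,s}1_{A_s})(i)\big]&\le e\eta\,E[1_{A_t}(i)U_{t,s}(i)]\\
&=e\eta\,E[1_{A_t}(i)U_{t,t+1}(i)]\le e\eta^2P((t,i)\in A).
\end{aligned}
$$

Thus $EJ\le eN\eta^2EM=o(EM)$. By Lemma 1(iv), with probability tending to one,

$$\hat Q\ge\frac{c\,EM}{2b}=N^{(n+1)/2}T^{-\beta-2\delta+o(1)}.$$

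Substitute the two values of $N$. Since $\delta$ is arbitrarily small, (ii) and (iii) follow. □

*Proof of Theorem 3:* Let $c_t(S_t)$ be the conditional expectation in (5). Backward induction gives $E[G_t\mid S_t]\le T+1-t$. Hence $c_t\le T-t$ and $0\le G_t\le H$, where now $H=1+T^2$. Evaluate $G_t$ along each simulated path, and write $R_t(i)$ for the ratio on path $i$. By (1) and (2),

$$E|\hat Q-G_0|\le\sum_{t<T}E\big|(W_tG_{t+1})(1)-1\{R_t(1)>b\}G_{t+1}(1)-c_t(X_t(1))\big|. \tag{10}$$

Fix $t$. We first replace $W_t$ by a simpler matrix $W'$, one column at a time. Condition on $X_{t+1}(j)=y$ and put

$$u_i=\frac{f(t,X_t(i),y)}{b\mu_{t+1}(y)},\qquad\alpha(y)=P(u_j\le1),\qquad\epsilon(y)=E\min(u_j,1/u_j).$$

The $u_i$ are independent, and $W_t(i,j)=u_i/\sum_ku_k$. For $i\ne j$, Bayes' rule gives $E[u_i\psi(u_i)]=E[\psi(u_j)]/b$ for any $\psi\ge0$. Writing $\Sigma=\sum_{i\ne j}u_i1\{u_i\le1\}$, we deduce

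$$P(u_i>1)\le\epsilon/b,\qquad E\Sigma\le\alpha,\qquad E|\Sigma-\alpha|\le\sqrt\epsilon+1/b.$$

Define $W'(j,j)=1\{u_j>1\}$ and, for $i\ne j$, $W'(i,j)=u_i1\{u_i\le1,\,u_j\le1\}/\alpha$, with $0/0=0$. We bound the mean of $L=\sum_i|W_t(i,j)-W'(i,j)|$ on three events.

- Suppose some $u_i>1$ with $i\ne j$. Given that a particular $u_i$ exceeds one, the column sum of $W'$ has mean at most one. The contribution is at most $2\epsilon$.
- Suppose only $u_j$ exceeds one. Then $L\le2\Sigma/u_j$, and the contribution is at most $2\epsilon$.
- Suppose no $u_i$ exceeds one. Then $L\le(|\Sigma-\alpha|+2u_j)/\alpha$ and $L\le1+\Sigma/\alpha$. The contribution is at most $\min(\sqrt\epsilon+1/b+2\epsilon/\alpha,\ 2\alpha)\le3\sqrt\epsilon+1/b$.

Now average over $y$. We have $E\epsilon\le\Delta$, and $1/b\le\Delta\le1$ because $R_0=1$. Thus $EL\le8\sqrt\Delta$. By exchangeability of the paths, replacing $W_t$ by $W'$ changes the term in (10) by at most $8H\sqrt\Delta$.

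The diagonal entry of $W'$ cancels the indicator term in (10). Given $X_t(1)=x$, the terms $W'(1,j)G_{t+1}(j)$, $j\ne1$, are independent. By the Markov property, $G_{t+1}(j)$ is independent of $X_t(j)$ given $X_{t+1}(j)$. Each term therefore has mean $c_t(x)/b$, for almost every $x$.

Split the terms according to whether $\alpha(X_{t+1}(j))<a$, where $a=\Delta^{1/3}$. The part with $\alpha<a$ has total mean at most

$$H\,P(R_t\le b,\ \alpha(S_{t+1})<a)\le Ha.$$

The other part has expected conditional variance at most $H^2\Delta/a$. The sum thus differs from $c_t$ by at most $H(2a+\sqrt{\Delta/a}+1/b)$ in mean. Each term in (10) is at most $12H\Delta^{1/3}$, which proves (6).

For (7), put $V_t=\max_{s\ge t}h_s(S_s)$ for $t\ge k$, and $V_t=\max(h_t(S_t),E[V_{t+1}\mid S_t])$ for $t<k$. Then $0\le V_t\le1$ and $V_0=Q^{(k)}$. The map

$$V\mapsto1\{R_t>b\}V+E[1\{R_t\le b\}V\mid S_t]$$

does not increase $L^1$ distances. It sends $V_{t+1}$ to within $2P(R_t>b)$ of $E[V_{t+1}\mid S_t]$, and to within $2P(R_t\le b)$ of $V_{t+1}$. Use the first estimate for $t<k$ and the second for $t\ge k$, and add the errors. □

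*Proof of Theorem 4:* Suppose the worst-case error $\varepsilon$ tends to zero along a subsequence. Write $x_i=X_{T-1}(i)$, $y_j=X_T(j)$, and $w_{ij}$ for the weights of the last step. Let $P\varphi(x)=E\varphi(x+\xi)$, with $\xi$ standard normal. For payoffs that vanish before date $T-1$, with $h_{T-1}=\psi$ and $h_T=\varphi$, the estimator is

$$\hat Q(\psi,\varphi)=\sum_i\pi_i\max\Big(\psi(x_i),\sum_jw_{ij}\varphi(y_j)\Big),$$

where the $\pi_i\ge0$ do not depend on the payoff.

Call a family $(e_i)$ *negligible* if $E\sum_i\pi_i|e_i|\to0$. Taking $\varphi=0$ shows that $\sum_i\pi_i\to1$ in $L^1$. It also shows that $(\psi(x_i))$ is negligible whenever $0\le\psi\le1$ and $E\psi(S_{T-1})\to0$. Next,

$$\sum_i\pi_i\Big|\sum_jw_{ij}\varphi(y_j)-P\varphi(x_i)\Big|=2\hat Q(P\varphi,\varphi)-\hat Q(P\varphi,0)-\hat Q(0,\varphi). \tag{11}$$

The three options on the right have the same price, so the left side has mean at most $4\varepsilon$. By linearity, its mean is at most $16\varepsilon$ for complex $\varphi$ with $|\varphi|\le1$.

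For fixed $s\ge0$, the kernel $k_s(y,z)=e^{-s|y-z|^2/n}$ is the average of $\exp(\sqrt{-1}\,\langle\omega,y-z\rangle)$ over a normal vector $\omega$. Apply the last bound for each $\omega$ and average. The factor involving $z$ has modulus one, so

$$\sup_z\Big|\sum_jw_{ij}k_s(y_j,z)-Ek_s(x_i+\xi,z)\Big|\quad\text{is negligible.} \tag{12}$$

The expectation over $\xi$ is largest at $z=x_i$, where it equals $(1+2s/n)^{-n/2}\to e^{-s}$.

Use (12) with $z=x_i$ and $s=0,1,2$. Both $\sum_jw_{ij}-1$ and $\sum_jw_{ij}(k_1(y_j,x_i)-e^{-1})^2$ are negligible. For fixed $a>0$, the weight on those $j$ with $\big||y_j-x_i|^2/n-1\big|>a$ is therefore negligible. By (11) and the law of large numbers, so is the weight on those $j$ with $\big||y_j|^2/n-T\big|>a$. The indicator of $\big||x_i|^2/n-(T-1)\big|>a$ is negligible too.

For every remaining pair, the cosine of the angle between $x_i$ and $y_j$ is at least a number $c_a$, where $c_a\to\sqrt{1-1/T}$ as $a\to0$. Given $x_i$, the directions of the $y_j$, $j\ne i$, are independent and uniform. Each meets this angle condition with probability at most $p=(1-c_a^2)^{(n-1)/2}$, by the standard bound for spherical caps.

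Choose $a$ so that $bp$ is exponentially small in $n$, and then an integer $m$ so that $b(bp)^m\to0$. With probability tending to one, every $i$ has at most $m$ indices $j$ meeting the angle condition, counting $j=i$.

Finally, choose $s$ with $me^{-s}<1/2$ and use (12) with $z=y_j$. For large $n$, $m\max_jw_{ij}$ exceeds $1/2$ only by a negligible amount. On the event just described, we conclude that $1\le1/2+e_i$ for all $i$, with $(e_i)$ negligible. This forces $\sum_i\pi_i\to0$ in probability, a contradiction. □

*Proof of Theorem 5:* Passing to subsequences, we may suppose that $n$ is constant or tends to infinity. Each of the $n$ centered summands in (8) is distributed as $\sqrt{t/(t+1)}$ times a product of two independent standard normal variables. Hence, for $|s|\le1$,

$$E[R_t^s]=(t+1)^{ns/2}\Big(1-\frac{s^2t}{t+1}\Big)^{-n/2}. \tag{13}$$

(i) If $n$ is constant, use Theorem 2(i). Otherwise choose $0<s<1$ with $(1-s^2)^{-1}\le2^{cs/2}$. By (13), $E(R_t/b)^s\le T^{-csn/4}$ for all $t<T$. This bounds both $\Delta$ and $P(R_t>b)$. Theorem 3 with $k=T$ gives

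$$\mathcal E\le24\,T^{3-csn/12}+2\,T^{1-csn/4}\to0.$$

(ii) If $n$ is constant, we may also suppose that $\log b/\log T\to\beta<(n+1)/2$. When $\beta\ge n/2$, Theorem 2(ii) with $h\equiv1$ shows that $\mathcal E\to\infty$.

In all remaining cases, eventually $b\le T^{(1-c')n/2}$ for some $c'>0$. Choose $s$ as above for $c'$. Then (13) gives $E(b/R_{T-1})^s\le T^{-c'sn/4}\to0$. Conditioning on path $i$ and using Jensen's inequality,

$$E[1-W_{T-1}(i,i)]\le E\min(1,b/R_{T-1})\to0.$$

Let the payoff be zero before date $T-1$, with $h_{T-1}=1/2$ and $h_T(y)=1\{\sin(Ly_1)>0\}$. By (2), $\hat Q$ is the average of $\max(1/2,W_{T-1}h_T)$. It differs from the average of $\max(1/2,h_T)$ by at most twice the average of $1-W_{T-1}(i,i)$. Thus $E\hat Q\to3/4$, uniformly in $L>0$. For each $n$ and $T$, the true price tends to $1/2$ as $L\to\infty$. Hence $\liminf\mathcal E\ge1/4$. □
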